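\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Ptest}{\mathcal{P}_{\mathrm{Test}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\alt}{\mathrm{Alt}}
\newcommand{\ans}{\mathrm{Ans}}
\newcommand{\uno}{u_{\mathrm{NO}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Optimal Policy Testing\\ in Markov Decision Processes}
\author{Claude}
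\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of deciding, with error probability at most $\delta$, whether a given policy has positive value in a discounted Markov decision process. Ariu, Wang, Proutiere and Abe proved that their algorithm PTST has asymptotically optimal sample complexity under static sampling, although its stopping rule solves a non-convex program only approximately. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The proof rests on one elementary inequality for a projected gradient step on the transition kernel. Iterated, the inequality gives the accuracy of the solver. Applied once with a vanishing step size, it shows that the stopping statistic has a positive margin, which absorbs the solver's error. No smoothness estimate, Lagrange multiplier, sensitivity analysis or maximum theorem is needed.
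\end{abstract}

\section{INTRODUCTION}

Pure exploration asks how many samples are needed to answer a question about an unknown environment with prescribed confidence. In multi-armed bandits, an asymptotically optimal rule is to stop once every model with a different answer is far, in Kullback--Leibler (KL) divergence, from the empirical model \citep{garivier2016}. In a Markov decision process (MDP), the models with a different answer form a non-convex set, and this rule is hard to evaluate.

\citet{ariu2026} overcome the obstacle for \emph{policy testing}, where the question is the sign of the value of a fixed policy. Their algorithm, PTST, minimizes a signed value over a KL ball around the empirical kernel, up to a tolerance $\zeta_t$, and stops when the result is at least $\zeta_t$. Their main result (their Theorem~3) says that PTST is correct and asymptotically optimal for every positive sequence $\zeta_t\to0$.

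The original proof, in their Appendices D--I, has three main parts. The first shows that exchanging objective and constraint inverts the optimal value function. The second bounds the slope of that function, using the Kuhn--Tucker conditions and an envelope theorem. The third analyzes the solver through smoothness and two forms of gradient domination. Three applications of Berge's maximum theorem provide continuity along the way.

In this paper, we replace all three parts by one inequality and a compactness argument. The inequality says that, on a product of convex sets, a projected gradient step lowers the value by at least a constant times the squared optimality gap. This gives the convergence of the solver at once. It also shows that a kernel of value zero can be given either sign by an arbitrarily small move. Hence, on a KL ball of less than the critical radius, the value stays bounded away from zero. Since $\zeta_t\to 0$, this fixed margin is all that the stopping rule needs, and the slope of the optimal value plays no role.

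\paragraph{Contributions.}
(i) We give a direct proof of the descent inequality on arbitrary products of closed convex sets (Lemma~\ref{lem:descent}) and deduce the margin (Proposition~\ref{prop:margin}).
(ii) We recover the guarantee for the solver, with an inner error bound smaller than the original by the factor $16|\calS||\calA|$ (Theorem~\ref{thm:solver}).
(iii) We deduce the optimality theorem in full (Theorem~\ref{thm:main}). The only outside results used are the inequalities of Pinsker, Hoeffding and Ville, and the convexity and lower semicontinuity of the KL divergence.

\section{RELATED WORK}

The problem, the algorithm and the theorem are due to \citet{ariu2026}, and we know of no other proof of the theorem. We keep their view of the kernel as the policy of a \emph{reversed MDP}, and their argument for rounding KL budgets to a grid, which we prove again. The statistical steps are standard. The deviation bound comes from \citet{jonsson2020} and \citet{almarjani2021}, and we include its proof. Bounding the stopping time through a summable sequence of bad events follows \citet{garivier2016}. Our bound on the sample counts is familiar from the rounding of experimental designs \citep{pukelsheim1992}. More recently, \citet{sethi2026} proved asymptotic optimality of a sequential test for an ergodic Markov chain against a compact null set. Their optimality result concerns the exactly computed statistic, so it does not cover the stopping rule of PTST.

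Optimization over kernels is also studied as robust policy evaluation, by gradient methods \citep{wang2023,li2023} and by writing a ball as a union of product sets \citep{kumar2025}. The original analysis of the PTST solver follows the smoothness-based theory of \citet{agarwal2021} and \citet{xiao2022}, and takes the absence of spurious local minima from \citet{bhandari2024}. The closest precedent for Lemma~\ref{lem:descent} is \citet{liu2023}. They avoid smoothness by bounding the improvement in each state and then applying the performance difference lemma, and we adopt this plan. Their bound relies on the explicit formula for projection onto the simplex, whereas PTST projects onto KL balls. We instead compare the projected point with points on the segment toward a minimizer, a standard device for proximal methods \citep{nesterov2013}.

\section{PRELIMINARIES}

\subsection{Markov Decision Processes}

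Fix finite state and action sets $\calS$ and $\calA$, and put $\calX:=\calS\times\calA$, $m:=|\calS|$ and $n:=|\calX|$. The reward $r:\calX\to\mathbb R$, the discount factor $\gamma\in(0,1)$, the initial distribution $\rho$ and the policy $\pi$ are known. A transition kernel is an element $q=(q_x)_{x\in\calX}$ of $\calP:=\Delta(\calS)^{\calX}$, where $\Delta(\calS)$ is the probability simplex. We call $q_x$ a \emph{row} of $q$.

Let $V_q(s)$ be the expected discounted reward of $\pi$ under $q$, starting from $s$, and let $J(q):=\sum_s\rho_sV_q(s)$. Define $\bar\rho(s,a):=\rho_s\pi(a\mid s)$ and the stochastic matrix $P_q(x,(s',a')):=q_x(s')\pi(a'\mid s')$. The action values and the unnormalized occupancy measure are
\[
Q_q:=(I-\gamma P_q)^{-1}r,\qquad
d_q^\top:=\bar\rho^\top(I-\gamma P_q)^{-1}=\sum_{t\ge0}\gamma^t\bar\rho^\top P_q^t .
\]
Then $V_q(s)=\sum_a\pi(a\mid s)Q_q(s,a)$ and $J(q)=\bar\rho^\top Q_q$, and all these quantities are continuous in $q$. With $\mu:=\min_x\bar\rho(x)$ and $r_{\max}:=\max_x|r(x)|$, we have
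\begin{equation}\label{eq:basic}
d_q(x)\ge\mu,\qquad \sum_xd_q(x)=\frac1{1-\gamma},\qquad \|V_q\|_\infty\le\frac{r_{\max}}{1-\gamma}.
\end{equation}
We abbreviate $\kappa:=(1-\gamma)\mu$.

\subsection{Policy Testing}

The unknown kernel $p$ lies in $\Ptest:=\{q\in\calP:J(q)\ne0\}$, and the task is to find $\ans(p):=\sign J(p)$. In each round the learner picks a pair $x$ and observes a fresh draw from $p_x$. The pairs are to be picked in proportions given by a fixed probability vector $\omega$ on $\calX$. After $t$ rounds, $N_x(t)$ is the number of draws from $x$ and $\hat p_t$ is the empirical kernel. The learner stops at a time $\tau$ and returns an answer $\hat\imath$.

For positive weights $w$, let $K_w(p,q):=\sum_xw_x\kl(p_x,q_x)\in[0,\infty]$. This function is jointly lower semicontinuous in $(p,q)$. The alternative set and the \emph{critical radius} are
\[
\alt(p):=\{q\in\calP:J(p)J(q)<0\},\qquad
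\sigma^\star(p):=\inf_{q\in\alt(p)}K_\omega(p,q).
\]
The reciprocal $1/\sigma^\star(p)$ is the characteristic time $T^\star_\omega(p)$ in the lower bound of \citet[Theorem~1]{ariu2026}.

\subsection{Assumptions}

We work under the two assumptions of \citet{ariu2026} throughout. Write $r^\pi(s):=\sum_a\pi(a\mid s)r(s,a)$ and $r^\pi(\rho):=\sum_s\rho_sr^\pi(s)$.

\begin{assumption}\label{ass:signs}
The distribution $\rho$ has full support, and
\[
r^\pi(\rho)+\frac{\gamma}{1-\gamma}\min_sr^\pi(s)<0<r^\pi(\rho)+\frac{\gamma}{1-\gamma}\max_sr^\pi(s).
\]
\end{assumption}

\begin{assumption}\label{ass:support}
All the numbers $\pi(a\mid s)$ and $\omega_x$ are positive.
\end{assumption}

The kernel that always moves to $s$ has value $r^\pi(\rho)+\frac\gamma{1-\gamma}r^\pi(s)$. Hence
\begin{equation}\label{eq:signs}
\min_{\calP}J<0<\max_{\calP}J,
\end{equation}
and in particular $m\ge2$ and $r_{\max}>0$. The assumptions also give $\mu>0$.

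\section{DESCENT IN THE REVERSED MDP}\label{sec:descent}

This section is deterministic. We treat the kernel as the decision variable, state the descent inequality, and derive the margin from it.

\subsection{One Projected Gradient Step}

For $q\in\calP$, define the gain from replacing its row $x$ by $y\in\Delta(\calS)$ as
\[
g_{q,x}(y):=\gamma\langle q_x-y,V_q\rangle .
\]
We start from the classical simulation, or performance difference, identity \citep{kearns2002,kakade2002}.

\begin{lemma}[Simulation]\label{lem:sim}
For all $q,q'\in\calP$, we have $J(q)-J(q')=\sum_xd_{q'}(x)\,g_{q,x}(q'_x)$.
\end{lemma}

PTST uses the policy gradient of the reversed MDP, $\nabla J(q)_{x,s}=d_q(x)\bigl(r(x)+\gamma V_q(s)\bigr)$. Since each row of a kernel sums to one,
\begin{equation}\label{eq:grad}
\langle\nabla J(q),q-q'\rangle=\sum_xd_q(x)\,g_{q,x}(q'_x)\qquad\text{for all }q'\in\calP.
\end{equation}
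Comparing \eqref{eq:grad} with Lemma~\ref{lem:sim} as $q'\to q$ confirms that this vector is a gradient of $J$ along $\calP$. Below, $\proj$ denotes Euclidean projection.

\begin{lemma}[Descent]\label{lem:descent}
Let $\calC=\prod_x\calC_x$, where each $\calC_x\subseteq\Delta(\calS)$ is closed and convex. Let $q\in\calC$, $L\ge r_{\max}$, and $q^+:=\proj_{\calC}\bigl(q-\nabla J(q)/L\bigr)$. Then
\[
J(q)-J(q^+)\ \ge\ \frac{\kappa^2}{4L}\Bigl(J(q)-\min_{\calC}J\Bigr)^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:descent}.

\subsection{From Descent to a Uniform Margin}

The definition of $\sigma^\star(p)$ keeps kernels of the opposite sign out of any smaller ball around $p$. An approximate stopping rule also needs kernels of value zero to be kept out. Lemma~\ref{lem:descent} with $\calC=\calP$ and $L\to\infty$ does this, and compactness then gives the following result, proved in Appendix~\ref{app:margin}.

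\begin{proposition}[Margin]\label{prop:margin}
Let $p\in\Ptest$. Then $\sigma^\star(p)>0$, and for each $\sigma\in(0,\sigma^\star(p))$ there is $\varepsilon>0$ such that, for all $p',q\in\calP$,
\[
\|p'-p\|_\infty\le\varepsilon\ \text{ and }\ K_\omega(p',q)\le\sigma
\quad\Longrightarrow\quad J(p')J(q)\ge\varepsilon .
\]
\end{proposition}

\section{THE PTST ALGORITHM}

Algorithms~\ref{alg:ptst} and~\ref{alg:solver} restate the procedure of \citet{ariu2026} in our notation, with their parameter values.\footnote{The sampling rule is the one analyzed in their appendix. Read literally, their pseudocode uses counts that are one round older. That reading replaces $t-n$ by $t-2n$ in Appendix~\ref{app:main} and leaves the argument unchanged.} The stopping rule is based on an approximation of
\[
\uno(\sigma,w,p):=\min\bigl\{J(p)J(q):q\in\calP,\ K_w(p,q)\le\sigma\bigr\}.
\]
The minimum is attained, because the ball is compact and contains $p$.

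\begin{algorithm}[ht]
\caption{PTST \citep{ariu2026}}\label{alg:ptst}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta\in(0,1)$, allocation $\omega$, positive tolerances $(\zeta_t)$.
\State Draw once from each pair.
\For{$t=n+1,n+2,\dots$}
\State Draw from a pair $x$ minimizing $N_x(t-1)/\omega_x$, with any tie-breaking rule.
\State $\beta(t,\delta)\gets\log(1/\delta)+(m-1)\sum_x\log\bigl(e\,[1+N_x(t)/(m-1)]\bigr)$
\State $u_t\gets$ output of Algorithm~\ref{alg:solver} on $\bigl(\hat p_t,\ \zeta_t,\ \beta(t,\delta)/t,\ N(t)/t\bigr)$
\State \textbf{if} $u_t\ge\zeta_t$ \textbf{then} set $\tau\gets t$ and \textbf{return} $\hat\imath=\sign J(\hat p_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Projected Gradient Descent}

The solver divides the radius $\sigma$ into budgets $b_x$, one for each row. For each budget vector on a grid, it runs projected gradient descent on the product set
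\[
\calC(b):=\{q\in\calP:\kl(p_x,q_x)\le b_x\text{ for all }x\}.
\]
Its parameters are
\begin{equation}\label{eq:params}
L=\frac{2(\gamma m+1)r_{\max}}{(1-\gamma)^3},\qquad
h=\frac{\zeta^2(1-\gamma)^4}{18\,n^2J(p)^2r_{\max}^2},\qquad
M=\left\lceil\frac{192\,nL\,|J(p)|}{\kappa^2\zeta}\right\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{Nested projected gradient descent \citep{ariu2026}}\label{alg:solver}
\begin{algorithmic}[1]
\State \textbf{Input:} $(p,\zeta,\sigma,w)$.
\State \textbf{if} $J(p)=0$ \textbf{then return} $0$. Otherwise set $L,h,M$ by \eqref{eq:params}.
\For{each $b\in\{0,h,2h,\dots\}^{\calX}$ with $\sum_xw_xb_x\le\sigma$}
\State $q^{b,0}\gets p$
\State $q^{b,k+1}\gets\proj_{\calC(b)}\bigl(q^{b,k}-\sign(J(p))\,\nabla J(q^{b,k})/L\bigr)$ for $k=0,\dots,M-1$
\EndFor
\State \textbf{return} $u=\min_bJ(p)J(q^{b,M})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
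For any $p\in\calP$, any $\zeta,\sigma>0$ and any positive weights $w$, the output of Algorithm~\ref{alg:solver} satisfies
\[
\uno(\sigma,w,p)\ \le\ u\ <\ \uno(\sigma,w,p)+\zeta .
\]
Moreover, if $J(p)\neq0$, then for every budget vector $b\ge0$ and every $k\ge1$,
\begin{equation}\label{eq:rate}
J(p)J(q^{b,k})-\min_{q\in\calC(b)}J(p)J(q)\ \le\ \frac{4L\,|J(p)|}{\kappa^2k}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:solver}. Theorem~2 of \citet{ariu2026} gives \eqref{eq:rate} with $64n$ in place of $4$.

\subsection{Optimality of PTST}

We can now state the main theorem. Its full proof is in Appendix~\ref{app:main}.

\begin{theorem}[Theorem 3 of \citealp{ariu2026}]\label{thm:main}
Let Assumptions~\ref{ass:signs} and~\ref{ass:support} hold, let $p\in\Ptest$, and let $(\zeta_t)$ be any positive sequence tending to $0$. For every $\delta\in(0,1)$, PTST stops almost surely and $\PP_p[\hat\imath\ne\ans(p)]\le\delta$. Furthermore,
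\[
\limsup_{\delta\to0}\frac{\EE_p[\tau]}{\log(1/\delta)}\ \le\
\Bigl(\inf_{q\in\alt(p)}\sum_x\omega_x\kl(p_x,q_x)\Bigr)^{-1}.
\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the true kernel lies in every ball passed to the solver. Stopping then forces $J(\hat p_\tau)J(p)>0$. For the sample complexity, fix $\sigma<\sigma^\star(p)$. After about $\log(1/\delta)/\sigma$ rounds, the ball has $K_\omega$-radius at most $\sigma$. From then on, Proposition~\ref{prop:margin} gives $u_t\ge\varepsilon\ge\zeta_t$ unless $\|\hat p_t-p\|_\infty>\varepsilon$. The probabilities of these exceptions have a sum that is bounded independently of $\delta$.
\end{proof}

\section{LIMITATIONS AND DISCUSSION}

We derived both the accuracy and the statistical optimality of PTST from one descent inequality. The argument asks nothing of the speed at which $\zeta_t$ vanishes. It also needs no separate treatment of kernels with zero entries, where the KL divergence is lower semicontinuous but not jointly continuous.

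The margin comes from compactness, so the lower-order terms in the sample complexity are not explicit. We bypass, and do not reprove, the inversion and sensitivity results of \citet{ariu2026}. Their lower bound is a separate statement, which we do not use. Finally, the algorithm is unchanged, and its grid of budgets can still be exponentially large in $|\calS||\calA|$.

\appendix

\section{One Gradient Step--Proof of Lemmas~\ref{lem:sim} and~\ref{lem:descent}}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We have $J(q)=d_{q'}^\top(I-\gamma P_{q'})Q_q$ and $J(q')=d_{q'}^\top r=d_{q'}^\top(I-\gamma P_q)Q_q$. The difference is $\gamma\,d_{q'}^\top(P_q-P_{q'})Q_q$, and entry $x$ of $(P_q-P_{q'})Q_q$ is $\langle q_x-q'_x,V_q\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $g_x=g_{q,x}$. Let $q^*$ minimize $J$ on $\calC$, and let $D:=J(q)-J(q^*)$. The projection $q^+$ maximizes $\langle\nabla J(q),q-q'\rangle-\frac L2\|q'-q\|_2^2$ over $q'\in\calC$. By \eqref{eq:grad}, and because $\calC$ is a product, each row $q_x^+$ maximizes
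\[
d_q(x)\,g_x(y)-\tfrac L2\|y-q_x\|_2^2\qquad\text{over }y\in\calC_x .
\]
Compare it with $y=q_x+\lambda(q_x^*-q_x)$, for which $g_x(y)=\lambda g_x(q^*_x)$ and $\|y-q_x\|_2^2\le2\lambda^2$. Since $d_q(x)\ge\mu$, we get
\begin{equation}\label{eq:row}
g_x(q_x^+)\ \ge\ \lambda\,g_x(q_x^*)-L\lambda^2/\mu
\qquad\text{for all }x\in\calX,\ \lambda\in[0,1].
\end{equation}
Taking $\lambda=0$ shows that every $g_x(q_x^+)$ is nonnegative.

By Lemma~\ref{lem:sim} and \eqref{eq:basic}, $(1-\gamma)D$ is a weighted average of the numbers $g_x(q_x^*)$. So some $x$ has $g_x(q_x^*)\ge(1-\gamma)D$. Apply Lemma~\ref{lem:sim} with $q'=q^+$, keep only the term of this $x$, and use \eqref{eq:row}:
\[
J(q)-J(q^+)\ \ge\ \mu\,g_x(q_x^+)\ \ge\ \lambda\kappa D-L\lambda^2 .
\]
Now take $\lambda=\kappa D/(2L)$. It lies in $[0,1]$ because $\kappa D\le2r_{\max}\le2L$.
\end{proof}

\section{Uniform Margin--Proof of Proposition~\ref{prop:margin}}\label{app:margin}

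\paragraph{Convention.}
Replacing $r$ by $-r$ negates $J$ and $\nabla J$. It preserves the assumptions, all products $J(p)J(q)$, and the iterates of Algorithm~\ref{alg:solver}. In this appendix and the next, we may therefore take $J(p)>0$ whenever $J(p)\ne0$.

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Since $J$ is continuous, $\alt(p)$ misses a neighborhood of $p$. Pinsker's inequality $\|p_x-q_x\|_1^2\le2\kl(p_x,q_x)$ and $\min_x\omega_x>0$ then give $\sigma^\star(p)>0$.

Suppose that no $\varepsilon$ works for some $\sigma<\sigma^\star(p)$. Then there are kernels $p^k\to p$ and $q^k$ with $K_\omega(p^k,q^k)\le\sigma$ and $J(p^k)J(q^k)<1/k$. Let $q$ be a limit point of $(q^k)$. By lower semicontinuity of $K_\omega$ and continuity of $J$,
\[
K_\omega(p,q)\le\sigma\qquad\text{and}\qquad J(q)\le0 .
\]
For $L\ge r_{\max}$, let $q^+$ be the step of Lemma~\ref{lem:descent} from $q$, with $\calC=\calP$. That lemma gives $J(q^+)\le J(q)$. By \eqref{eq:signs}, the inequality is strict if $J(q)=0$. In either case $J(q^+)<0$, so $q^+\in\alt(p)$.

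Let $L\to\infty$. Projection is nonexpansive, so $\|q^+-q\|_2\le\|\nabla J(q)\|_2/L\to0$. Also, $K_\omega(p,q)<\infty$ means that $q$ is positive wherever $p$ is, so $K_\omega(p,\cdot)$ is continuous at $q$. Hence
\[
\sigma^\star(p)\le\lim_{L\to\infty}K_\omega(p,q^+)=K_\omega(p,q)\le\sigma,
\]
a contradiction.
\end{proof}

\section{Accuracy of the Solver--Proof of Theorem~\ref{thm:solver}}\label{app:solver}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
If $J(p)=0$, then $u=\uno=0$. So let $J(p)>0$. Every set $\calC(b)$ used by the algorithm lies in the ball $\{q:K_w(p,q)\le\sigma\}$, which gives $u\ge\uno$.

\medskip\noindent\emph{Inner rate.}
The set $\calC(b)$ is a product of closed convex sets and contains $p$, and $L\ge r_{\max}$. Put $D_k:=J(q^{b,k})-\min_{\calC(b)}J$. By Lemma~\ref{lem:descent}, this sequence is nonincreasing and
\[
D_j-D_{j+1}\ge\frac{\kappa^2}{4L}D_j^2\ge\frac{\kappa^2}{4L}D_jD_{j+1}.
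\]
If $D_k>0$, divide by $D_jD_{j+1}$ and sum over $0\le j<k$ to get $1/D_k\ge k\kappa^2/(4L)$. This proves \eqref{eq:rate}. At $k=M$, the right side of \eqref{eq:rate} is at most $\zeta/(48n)$.

\medskip\noindent\emph{Rounding to the grid} (following \citealp{ariu2026}).
Let $q$ attain $\uno$, and put $c_x:=\kl(p_x,q_x)<\infty$. The vector $b$ with $b_x:=h\lfloor c_x/h\rfloor$ is one of those used by the algorithm. Choose $\alpha_x\in[0,1]$ with $b_x=(1-\alpha_x)c_x$, so that $\alpha_xc_x\le h$. Let $\tilde q_x:=(1-\alpha_x)q_x+\alpha_xp_x$. Convexity of $\kl(p_x,\cdot)$ gives $\tilde q\in\calC(b)$, and Pinsker's inequality gives
\[
\|\tilde q_x-q_x\|_1^2\le2\alpha_x^2c_x\le2h .
\]
By Lemma~\ref{lem:sim}, \eqref{eq:basic} and \eqref{eq:params},
\[
J(p)\,|J(\tilde q)-J(q)|\le\frac{J(p)\,r_{\max}\sqrt{2h}}{(1-\gamma)^2}=\frac{\zeta}{3n}.
\]
Therefore $u\le J(p)J(\tilde q)+\frac{\zeta}{48n}\le\uno+\frac\zeta{3n}+\frac{\zeta}{48n}<\uno+\zeta$.
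\end{proof}

\section{Error Probability and Sample Complexity--Proof of Theorem~\ref{thm:main}}\label{app:main}

Let the sampling continue after $\tau$, so that all quantities are defined for every $t>n$. The ball passed to the solver in round $t$ is
\[
B_t:=\Bigl\{q\in\calP:\sum_xN_x(t)\,\kl(\hat p_{t,x},q_x)\le\beta(t,\delta)\Bigr\},
\]
and Theorem~\ref{thm:solver} reads
\begin{equation}\label{eq:sandwich}
\min_{q\in B_t}J(\hat p_t)J(q)\ \le\ u_t\ <\ \min_{q\in B_t}J(\hat p_t)J(q)+\zeta_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Error probability.}
By Lemma~\ref{lem:dev} below, with probability at least $1-\delta$ we have $p\in B_t$ for all $t>n$. On this event, if $\tau<\infty$, then \eqref{eq:sandwich} gives $\zeta_\tau\le u_\tau<J(\hat p_\tau)J(p)+\zeta_\tau$. So $J(\hat p_\tau)J(p)>0$ and the answer is correct.

\medskip\noindent\emph{Sample counts.}
For all pairs $x,x'$ we have $(N_{x'}(t)-1)/\omega_{x'}\le N_x(t)/\omega_x$. This is trivial if $N_{x'}(t)=1$. Otherwise it follows from the sampling rule at the last round up to $t$ in which $x'$ was chosen. Multiplying by $\omega_{x'}$ and summing over $x'$ gives
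\begin{equation}\label{eq:counts}
N_x(t)\ge\omega_x(t-n).
\end{equation}

\medskip\noindent\emph{Sample complexity.}
Fix $0<\sigma'<\sigma<\sigma^\star(p)$, and let $\varepsilon$ be given by Proposition~\ref{prop:margin} for $\sigma$. Choose an integer $t_0>n$, independent of $\delta$, such that for all $t\ge t_0$,
\[
\zeta_t\le\varepsilon\qquad\text{and}\qquad\sigma't+nm\log\bigl(e(1+t)\bigr)\le\sigma(t-n).
\]
Let $t\ge\max\{t_0,\log(1/\delta)/\sigma'\}$. Then $\beta(t,\delta)\le\sigma(t-n)$, so by \eqref{eq:counts} every $q\in B_t$ has $K_\omega(\hat p_t,q)\le\sigma$. If also $\|\hat p_t-p\|_\infty\le\varepsilon$, then Proposition~\ref{prop:margin} and \eqref{eq:sandwich} give $u_t\ge\varepsilon\ge\zeta_t$, and so $\tau\le t$. With $\omega_{\min}:=\min_x\omega_x$, it follows that
\[
\PP_p[\tau>t]\le\PP_p\bigl[\|\hat p_t-p\|_\infty>\varepsilon\bigr]\le2nm\,t\,e^{-2\varepsilon^2\omega_{\min}(t-n)}.
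\]
For the last step, view the draws from each pair as an initial segment of an i.i.d.\ sequence. By Hoeffding's inequality, a frequency among the first $j$ draws deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2j\varepsilon^2}$. Take a union bound over the $nm$ entries and over the at most $t$ values $j$ of $N_x(t)$ allowed by \eqref{eq:counts}.

Summing $\PP_p[\tau>t]$ over $t\ge0$, we obtain, for every $\delta\in(0,1)$,
\[
\EE_p[\tau]\le\frac{\log(1/\delta)}{\sigma'}+t_0+\sum_{t>n}2nm\,t\,e^{-2\varepsilon^2\omega_{\min}(t-n)} .
\]
The last two terms are finite and do not depend on $\delta$. Hence $\tau<\infty$ almost surely, and $\limsup_{\delta\to0}\EE_p[\tau]/\log(1/\delta)\le1/\sigma'$. Since $\sigma'<\sigma^\star(p)$ was arbitrary, the theorem follows.
\end{proof}

It remains to justify the known deviation bound, which we do by the usual mixture argument.

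\begin{lemma}[\citealp{jonsson2020,almarjani2021}]\label{lem:dev}
$\PP_p[\,p\notin B_t\text{ for some }t>n\,]\le\delta$.
\end{lemma}

\begin{proof}
Let $x_i$ be the pair chosen and $s_i$ the state observed in round $i$. Let $\nu$ be the uniform probability measure on $\Delta(\calS)$. The process
\[
Z_t:=\int_{\calP}\prod_{i\le t}\frac{q_{x_i}(s_i)}{p_{x_i}(s_i)}\,\nu^{\otimes\calX}(dq)
\]
is a nonnegative supermartingale with $Z_0=1$, since each new factor has conditional mean at most one. The integral factors over rows. For a row with $N\ge1$ draws, of which $k_s$ equal $s$, the Dirichlet integral gives
\[
\int\prod_sy(s)^{k_s}\,\nu(dy)
=\binom{N+m-1}{m-1}^{-1}\frac{\prod_sk_s!}{N!}
\ \ge\ \Bigl(e\Bigl[1+\frac N{m-1}\Bigr]\Bigr)^{-(m-1)}\prod_s\Bigl(\frac{k_s}N\Bigr)^{k_s}.
\]
Here we used $\binom ab\le(ea/b)^b$ and the fact that a multinomial probability is at most one. Therefore
\[
\log Z_t\ge\sum_xN_x(t)\,\kl(\hat p_{t,x},p_x)-\beta(t,\delta)+\log(1/\delta),
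\]
so $p\notin B_t$ implies $Z_t\ge1/\delta$. Ville's inequality, $\PP_p[\sup_tZ_t\ge1/\delta]\le\delta$, completes the proof.
\end{proof}

\end{document}
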